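# A Quadratic Law for Latent Variable Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variable representation of Ren et al. (2023) measures a transition model by the spectrum of a kernel on a continuous latent space, rather than by a number of latent states. It has been unclear how much this change of measure gains. We show that the gain is quadratic. Let $d$ be the number of kernel eigenvalues above the accuracy level. Every model satisfying their assumptions can be approximated with $\tilde O(d^2)$ discrete latent states, and some models require $\tilde\Omega(d^2)$. This holds for finite spectra, polynomial decay and exponential decay, and also under a trace bound alone. Under $\beta$-polynomial decay, for example, $O(\varepsilon^{-1/\beta})$ signed features achieve accuracy $\varepsilon$, whereas the worst-case number of latent states is $\tilde\Theta(\varepsilon^{-2/\beta})$. The lower bound allows arbitrary encoders and decoders, and it extends to value prediction. As a consequence, no choice of kernel makes latent variable models as compact as general linear MDPs.

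## 1 Introduction

Reinforcement learning (RL) in large state spaces depends on transition models that are compact enough to learn and to plan with. A linear Markov decision process (MDP) achieves this by writing the transition as an inner product of features (Jin et al., 2020). The features may be negative, which makes the model expressive but hard to normalize and to sample from.

Latent variable models avoid these difficulties. They draw a latent state from an encoder and the next state from a decoder, so they are always valid distributions. The price is size. Agarwal et al. (2020) exhibit MDPs of rank $O(n^2)$ that need $2^{\Omega(n)}$ latent states.

Ren et al. (2023) proposed a way around this price. Their Latent Variable Representation (LV-Rep) uses a continuous latent space and places the encoder and decoder in a reproducing kernel Hilbert space (RKHS). The resulting guarantees depend on the eigenvalues of the kernel, and the cardinality of the latent space disappears. They suggest that cardinality may be the wrong measure of complexity, and they leave the right measure open. This leads to the question:

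<p align="center"><i>How many <b>discrete</b> latent states is a <b>continuous</b> latent variable worth?</i></p>

We count the states of the smallest finite model that reproduces the transition to a given accuracy. That model need not resemble the continuous one in any other way. An upper bound on this count limits what the kernel framework can express, and a lower bound limits how far the framework can be simplified.

We determine the worst-case count, up to logarithmic factors, in every spectral regime of Ren et al. Our contributions are as follows:

- We give a positive quadrature rule that turns any LV-Rep model of effective dimension $d$ into a model with $\tilde O(d^2)$ latent states (Section 3).
- We construct LV-Rep models for which every finite approximation needs $\tilde\Omega(d^2)$ latent states (Section 3.1).
- We obtain matching rates in four spectral regimes and transfer them to value functions. We also show that some linear MDPs have no compact LV-Rep model for any kernel (Section 4).

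## 2 Preliminaries

This section fixes the notation. Appendix A collects the standard facts that we use.

### 2.1 Markov Decision Processes

A discounted MDP has states $\mathcal S$, actions $\mathcal A$, a transition $T$, a reward $r$ with values in $[0,1]$, and a discount $\gamma\in(0,1)$. The action value function of a stationary policy $\pi$ is $Q^\pi_{T,r}$. We compare transitions in the distance

$$\|T-T'\|=\sup_{s,a}\ \sup_{\|g\|_\infty\le1}\Big|\int g\,dT(\cdot|s,a)-\int g\,dT'(\cdot|s,a)\Big|,$$

which is the worst-case $\ell_1$ distance between next-state distributions. Subtracting the two Bellman equations gives

$$\|Q^\pi_{T,r}-Q^\pi_{T',r}\|_\infty\le \gamma\|T-T'\|/(1-\gamma)^2. \tag{1}$$

### 2.2 Latent Variable Representation

A latent variable model on a measure space $(\mathcal Z,\mu)$ consists of encoder densities $p(z|s,a)$ and decoder distributions $p(\cdot|z)$ on $\mathcal S$. Writing $w_g(z)=\int g\,dp(\cdot|z)$, its transition is given by

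$$\int g\,dT(\cdot|s,a)=\int_{\mathcal Z}p(z|s,a)\,w_g(z)\,d\mu(z). \tag{2}$$

**Definition 1 (Latent size).** $L_\varepsilon(T)$ is the least $m$ for which some latent variable model $\hat T$ with $m$ latent states satisfies $\|\hat T-T\|\le\varepsilon$.

At $\varepsilon=0$ this is the latent variable dimension of Agarwal et al. (2020). For a finite MDP it is then the nonnegative rank of $T$.

LV-Rep equips $\mathcal Z$ with a kernel $k$ and its RKHS $\mathcal H_k$. We denote the eigenvalues of the integral operator of $k$ on $L_2(\mu)$ by $\mu_1\ge\mu_2\ge\cdots$. We denote the eigenfunctions by $\psi_i$, scaled so that $\int\psi_i\psi_j\,d\mu=\mu_i\mathbf 1[i=j]$.

## 3 Latent Variable Models as Finite Mixtures

LV-Rep assumes that the two factors in (2) have RKHS norms at most $1$ and $C$ (Assumption 1 below). The transition therefore depends on $\mu$ only through the integrals of the products $\psi_i\psi_j$. There are two natural ways to compress it.

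**Signed features by truncation.** Expand both factors of (2) in the $\psi_i$ and keep the first $d$ terms. The result has rank $d$ and error at most $C\mu_{d+1}$. So it suffices to keep the eigenvalues above $\varepsilon/C$. The truncated factors can be negative, however, and they do not define a latent variable model.

**Latent states by positive quadrature.** Replace $\mu$ by a nonnegative measure with $m$ atoms. After normalization this gives a model with $m$ latent states. It is accurate if the atoms integrate all products $\psi_i\psi_j$ accurately.

We integrate a chosen set of $n$ products exactly. Lemma 9 shows that $O(n)$ atoms can do this while also gaining a factor $n^{-1/2}$ on all the remaining products together. Under polynomial decay we choose a hyperbolic cross, roughly $\{(i,j):ij\le n\}$. The extra factor improves the resulting exponent from $2/(\beta-1)$ to $2/\beta$.

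### 3.1 A Model That Needs Many Latent States

Quadrature is only one way to build a finite model, so the lower bound must exclude every other way too. Our example has a latent state $(x,y)$ with two registers.

Each label $c$ carries a unit vector $v_c$ of polylogarithmic dimension, and $h(u,c)\in[-1,1]$ is proportional to $\langle u,v_c\rangle$. Starting from a state $(u,x)$, the model takes two steps:

$$(u,x)\ \xrightarrow{\ y\,\sim\,1+h(u,y)\ }\ (x,y)\ \xrightarrow{\ u'\,\sim\,1+h(u',x)\ }\ (y,u').$$

The encoder copies $x$ and generates $y$ from a low-rank distribution. The decoder copies $y$ and passes $x$ through a low-rank channel.

Suppose the registers take about $n_1$ and $n_2$ values. Up to logarithmic factors, the encoder then has rank $n_1$ and the decoder has rank $n_2$. Their composition has only polylogarithmic rank. Nevertheless, Lemma 7 shows that the latent state of any accurate model can guess both registers at once with inverse-polylogarithmic probability. Such a model needs nearly $n_1n_2$ states.

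## 4 Theoretical Analysis

We use the assumptions of Ren et al. (2023, Assumptions 2–4).

**Assumption 1 (Normalization).** For all $(s,a)$, $\|p(\cdot|s,a)\|_{\mathcal H_k}\le1$. For all measurable $g$ with $\|g\|_\infty\le1$, $\|w_g\|_{\mathcal H_k}\le C$.

**Assumption 2 (Kernel).** The space $\mathcal Z$ is finite with counting measure or compact with Lebesgue measure. The kernel is continuous and satisfies $\int k(z,z)\,d\mu\le1$. Its eigenvalues obey $\mu_i\le\bar\mu_i$ for a given envelope $\bar\mu$.

**Remark 1.** The trace bound alone implies $\mu_i\le1/i$. The envelope $\bar\mu_i=1/i$ therefore represents the absence of any further decay condition.

Let $L(\varepsilon)$ be the supremum of $L_\varepsilon(T)$ over all models satisfying these assumptions. Put

$$K=C/\varepsilon,\qquad d(\varepsilon)=\#\{i:\bar\mu_i>1/K\}.$$

We call $d(\varepsilon)$ the effective dimension. By Section 3, this many signed features always suffice.

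**Theorem 1 (Quadratic Law).** Let $C\ge C_*$ and $0<\varepsilon\le1/C$. The following bounds hold up to constant factors.

| Spectrum | $\bar\mu_i$ | $d(\varepsilon)$ | Lower bound on $L(\varepsilon)$ | Upper bound on $L(\varepsilon)$ |
|---|---|---|---|---|
| Finite | $\mathbf 1[i\le\beta]$ | $\beta$ | $\beta^2/\log^{14}\beta$ | $\beta^2$ |
| Polynomial, $\beta>1$ | $C_0i^{-\beta}$ | $K^{1/\beta}$ | $K^{2/\beta}/\log^{O(1)}K$ | $K^{2/\beta}\log^{1+1/\beta}K$ |
| Exponential, $\beta>0$ | $C_1e^{-C_2i^\beta}$ | $\log^{1/\beta}K$ | $\log^{2/\beta}K/(\log\log K)^{14}$ | $\log^{2/\beta}K$ |
| Trace bound only | $1/i$ | $K$ | $K^2/\log^{O(1)}K$ | $K^2$ |

In the first row, the lower bound is for sufficiently large $\beta$ and $\varepsilon\le\beta^{-2}$. In the first and last rows, $C_*$ and all constants are absolute. In the other rows they depend only on the decay parameters. Thus in every row

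$$L(\varepsilon)=d(\varepsilon)^2\quad\text{up to factors polylogarithmic in }d(\varepsilon).$$

**Remark 2.** The square has two different causes. For finite and exponential spectra, the hard encoder and decoder each use about $d$ eigenfunctions, and their sizes multiply.

For polynomial decay, the hard encoder uses only polylogarithmically many eigenfunctions. The decoder can then use eigenvalues almost as small as $K^{-2}$, and there are about $d^2$ of these. They lie far below the level that matters for signed features, yet they determine the number of latent states.

**Corollary 2 (Value Functions).** With the number of latent states in the upper bound of Theorem 1, one finite model predicts $Q^\pi_{T,r}$ to within $\gamma\varepsilon/(1-\gamma)^2$ for all $\pi$ and $r$.

Conversely, consider the MDPs that give the lower bound. For any model with fewer states than that bound and any policy $\pi$, there is a reward $r$ for which the model mispredicts some value $Q^\pi_{T,r}(s,a)$ by more than $\gamma\varepsilon/2$.

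**Corollary 3 (No Kernel Closes the Gap to Linear MDPs).** For all large $\varrho$, there is a finite MDP whose transition $T$ has rank at most $\varrho$ and the following property. Every $T'$ with $\|T'-T\|\le\varrho^{-1/2}$ that satisfies Assumptions 1 and 2, for any latent space and any kernel, has $C\ge\exp(\Omega(\varrho^{1/10}))$.

**Remark 3.** The online sample complexity bounds of Ren et al. grow at least linearly in $C$. On the MDPs of Corollary 3, they are therefore superpolynomial in the rank for every kernel. This limits the representation and the guarantee built on it. It is not a sample complexity lower bound for all algorithms.

The proofs are in Appendix B.

## 5 Related Work

Agarwal et al. (2020) separated rank from latent variable dimension using the result of Rothvoss (2017). Uehara et al. (2022) gave optimistic and pessimistic algorithms for finite-rank MDPs. Ren et al. (2023) extended these to kernel latent variable models, and Gao et al. (2025) treat further spectral representations under similar decay conditions. These works do not determine the latent size of the kernel class.

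The first and last upper bounds in Theorem 1 rest on classical ideas, namely Carathéodory's theorem and Maurey's sampling argument (Pisier, 1981). A bound of the first type, for squares of nonnegative matrices, goes back to Beasley and Laffey (2009).

Hayakawa et al. (2022) construct positive kernel quadrature by matching the leading eigenfunctions and bounding the remaining mass. Our rule also gains a factor $n^{-1/2}$ on the remainder. It uses a walk in a constraint subspace, a technique from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015; Levy et al., 2017). Hyperbolic crosses are standard in approximation theory (Dũng et al., 2018).

The closest lower bound is due to Kwan et al. (2022). They construct $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$. Their result concerns exact factorization and does not give a product with two low-rank factors. We need stability under $\ell_1$ error, control of the RKHS norms, and a bound that multiplies across two registers. Our argument follows the information-theoretic approach to nonnegative rank (Wyner, 1975; Braun and Pokutta, 2013). It uses the entropy proof of the level-one inequality (Impagliazzo et al., 2014).

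In matrix terms, Carathéodory's theorem gives $\operatorname{rank}_+(UV)\le\operatorname{rank}(U)\operatorname{rank}(V)$ for nonnegative $U$ and $V$. Lemma 7 shows that this is tight up to logarithmic factors. We know of no earlier matching example.

## 6 Conclusion

Under the assumptions of LV-Rep, a continuous latent variable of effective dimension $d$ is worth about $d^2$ discrete states in the worst case. The kernel view thus gives a real saving over counting states, but the saving is only quadratic, and it does not recover the compactness of signed features. We have not optimized the logarithmic factors. It remains open whether a spectrum of size $\beta$ can force $\Omega(\beta^2)$ states with no logarithmic loss.

## A Technical Backgrounds

Logarithms are natural.

**Richter's theorem** (Richter, 1957; Bayer and Teichmann, 2006). Given $q$ integrable real functions on a measure space, some nonnegative measure with at most $q$ atoms gives each of them the same integral.

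**Mercer coordinates.** The $\psi_i$ with $\mu_i>0$ are orthonormal in $\mathcal H_k$. Functions orthogonal to all of them vanish almost everywhere. Since $\mathcal H_k$ is separable, they all vanish outside one null set, which we delete. Every $f\in\mathcal H_k$ then has a pointwise expansion $f=\sum_i f_i\psi_i$ with $\sum_i f_i^2\le\|f\|_{\mathcal H_k}^2$. Moreover, $\sum_i\psi_i(z)^2=k(z,z)$.

For a finitely supported nonnegative measure $\nu$, define

$$e(\nu)=\Big(\sum_{i,j}\Big(\int\psi_i\psi_j\,d(\nu-\mu)\Big)^2\Big)^{1/2}.$$

By Cauchy–Schwarz,

$$\Big|\int ff'\,d(\nu-\mu)\Big|\le e(\nu)\,\|f\|_{\mathcal H_k}\|f'\|_{\mathcal H_k}. \tag{3}$$

**Nets** (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^b$ has a $1/4$-net with at most $9^b$ points. For any matrix $V$, the norm $\|V\|_{\rm op}$ is at most twice the maximum of $\xi^\top V\zeta$ over such nets.

## B Main Proof

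### B.1 Proof for the Upper Bound

**Theorem 4 (Discretization).** Let $T$ satisfy Assumptions 1 and 2. Let $n\ge1$, and let $\Lambda$ be a set of at most $n$ index pairs. Define

$$B_\Lambda=\int\Big(\sum_{(i,j)\notin\Lambda}\psi_i(z)^2\psi_j(z)^2\Big)^{1/2}d\mu(z).$$

Then $L_\varepsilon(T)\le3n+5$ whenever $\varepsilon\ge4CB_\Lambda/\sqrt n$. If at most $\beta$ eigenvalues are nonzero, then $L_0(T)\le\beta(\beta+1)/2$.

*Proof.* Suppose $\nu$ has masses $\nu_1,\dots,\nu_m$ at $z_1,\dots,z_m$. Set

$$\tilde T(\cdot|s,a)=\sum_{l=1}^m\nu_l\,p(z_l|s,a)\,p(\cdot|z_l).$$

By (2), (3) and Assumption 1, $\|\tilde T-T\|\le Ce(\nu)$. Taking $g=1$ shows that the total mass of each row of $\tilde T$ is within $Ce(\nu)$ of one.

Normalize each row, replacing a zero row by any one of the decoder distributions. This changes the row by at most $Ce(\nu)$ in $\ell_1$. We obtain a model with $m$ latent states and error at most $2Ce(\nu)$.

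Apply Lemma 9 with the products indexed by $\Lambda$ as the exact constraints and the remaining products as $F$. It gives $m\le3n+5$ and $e(\nu)\le2B_\Lambda/\sqrt n$.

For a finite spectrum, apply Richter's theorem to the at most $\beta(\beta+1)/2$ distinct products. This gives $e(\nu)=0$. ∎

### B.2 Proof for the Lower Bound

**Theorem 5 (Lower Bound for a Given Spectrum).** There is an absolute constant $c_0$ with the following property. Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ have sum at most one. Let $d_1,d_2$ be integers with $d_2\ge3$, $c_0\log^5d_2\le d_1\le d_2$ and $\sigma_{d_2}>0$. Let $C\ge6/\sigma_2$.

Then some finite MDP satisfies Assumptions 1 and 2 with $\mu_i\le\sigma_i$ and has

$$L_\varepsilon(T)\ge\frac{d_1d_2}{c_0\log^{14}d_2}\qquad\text{whenever}\qquad \varepsilon\le\frac{\sqrt{\sigma_{d_1}/d_1}\;\min\{1,C\sqrt{\sigma_{d_2}}\}}{c_0\log^4d_2}. \tag{4}$$

**Notation.** Fix integers $1\le n_1\le n_2\le N$, and put

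$$R^2=2\log(24N),\qquad \delta=10^{-6}R^{-8},\qquad D=\lceil R^2/\delta\rceil.$$

Lemma 8 supplies $v_1,\dots,v_N\in\{\pm D^{-1/2}\}^D$ such that every probability vector $q$ satisfies

$$\Big\|\sum_c q_cv_cv_c^\top\Big\|_{\rm op}\le36\big(\max_cq_c+\delta\big). \tag{5}$$

Set $v_{-c}=-v_c$, $X=\{\pm1,\dots,\pm n_1\}$ and $Y=\{\pm1,\dots,\pm n_2\}$. Define

$$\mathcal U=\{u\in\{\pm1\}^D:\ |\langle u,v_c\rangle|\le R\text{ for all }c\},\qquad h(u,c)=\langle u,v_c\rangle/R.$$

By Hoeffding's inequality, $\mathcal U$ omits at most a fraction $2Ne^{-R^2/2}=1/12$ of the cube.

On the whole cube, $\langle u,v_c\rangle$ has second moment $1$ and fourth moment at most $3$. The omitted part therefore contributes at most $\sqrt{3/12}=1/2$ to the second moment. Hence

$$\mathbb E_{u\sim{\rm Unif}(\mathcal U)}\,h(u,c)^2\ge1/(2R^2). \tag{6}$$

The sets $\mathcal U$, $X$ and $Y$ are symmetric, so $h$ averages to zero in either argument. Call $(u,x)\in\mathcal U\times X$ a *source* and $(y,u')\in Y\times\mathcal U$ a *target*. The formula

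$$W(y,u'|u,x)=\frac{1+h(u,y)}{|Y|}\cdot\frac{1+h(u',x)}{|\mathcal U|}$$

defines a stochastic matrix of rank at most $(D+1)^2$.

Let $P=W/(|\mathcal U||X|)$ be the joint law when the source is uniform. Under $P$, the target is uniform, and so is the pair $(x,y)$.

**Lemma 6 (One Latent State).** Let $t\in(0,1]$, and let $a$ be a distribution on sources with $t\,a\le1/(|\mathcal U||X|)$ pointwise. Put $\alpha=\max_c a(|x|=c)$. Then

$$\big\|\mathbb E_a[uv_x^\top]\big\|_F^2\le72\,(\alpha+\delta)\log(2/t).$$

The same bound holds for targets, with $(u',y)$ in place of $(u,x)$.

*Proof.* Write $\bar u_x=\mathbb E_a[u\mid x]$. Apply Pinsker's inequality to each coordinate of $u$, and use subadditivity of entropy. This gives

$$\sum_xa(x)\|\bar u_x\|^2\le2\big(D\log2-H(u\mid x)\big).$$

The pointwise bound on $a$ implies $H(u,x)\ge\log(t|\mathcal U||X|)$. Since $H(x)\le\log|X|$, we get $H(u\mid x)\ge\log(t|\mathcal U|)$. As $|\mathcal U|\ge2^{D-1}$, the last display is at most $2\log(2/t)$.

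Now write $\mathbb E_a[uv_x^\top]=AV^\top$, where $A$ has columns $\sqrt{a(x)}\,\bar u_x$ and $V$ has columns $\sqrt{a(x)}\,v_x$. We have just bounded $\|A\|_F^2$, and (5) gives $\|V\|_{\rm op}^2\le36(\alpha+\delta)$. The claim follows from $\|AV^\top\|_F\le\|A\|_F\|V\|_{\rm op}$. ∎

**Lemma 7 (Both Registers Must Be Stored).** Suppose $\hat P$ is a sum of $m$ nonnegative rank-one source-by-target matrices and $\|\hat P-P\|_1\le\delta$ entrywise. Then $m>\delta n_1n_2$.

*Proof.* Suppose that $m\le\delta n_1n_2$.

*Step 1: trim the marginals.* Scale down each row of $\hat P$ whose sum exceeds the uniform value, until equality holds. Then do the same for the columns. Each operation removes mass at most $\delta$ and preserves the rank-one decomposition. We may therefore assume that $\|\hat P-P\|_1\le3\delta$ and that both marginals of $\hat P$ are pointwise at most uniform.

Discard any zero terms and write

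$$\hat P=\sum_l t_l\,a_l\otimes b_l,$$

where $a_l$ and $b_l$ are distributions and $\sum_lt_l\le1$. Lemma 6 applies to $a_l$ and $b_l$ with $t=t_l$. Put $\alpha_l=\max_ca_l(|x|=c)$ and $\alpha_l'=\max_cb_l(|y|=c)$.

*Step 2: a test function.* Let $\Phi=h(u,y)h(u',x)\in[-1,1]$. Under $P$, the pairs $(u,y)$ and $(u',x)$ are independent, each with density $1+h$ relative to the uniform law. By (6), $\langle P,\Phi\rangle\ge1/(4R^4)$. Hence

$$\langle\hat P,\Phi\rangle\ge\frac1{4R^4}-3\delta. \tag{7}$$

Within a single term, the source and target are independent. Using this and Lemma 6,

$$\mathbb E_{a_l\otimes b_l}\Phi=R^{-2}\big\langle\mathbb E_{a_l}[uv_x^\top],\ \mathbb E_{b_l}[v_yu'^\top]\big\rangle_F\le72R^{-2}\log(2/t_l)\sqrt{\alpha_l\alpha_l'+3\delta}.$$

The function $t\mapsto t\log^2(e^2/t)$ is increasing and concave on $(0,1]$. Since $m\le N^2$,

$$\sum_lt_l\log^2(2/t_l)\le\log^2(e^2m)\le R^4.$$

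Summing over $l$ and applying Cauchy–Schwarz gives

$$\langle\hat P,\Phi\rangle\le72\Big(\sum_lt_l\alpha_l\alpha_l'+3\delta\Big)^{1/2}. \tag{8}$$

*Step 3: guessing the registers.* For each $l$, choose the most likely value of $|x|$ under $a_l$ and of $|y|$ under $b_l$. Let $E$ be the event that $(|x|,|y|)$ is one of these at most $m$ pairs.

Term $l$ gives $E$ mass at least $t_l\alpha_l\alpha_l'$. Under $P$, the pair $(|x|,|y|)$ is uniform on $n_1n_2$ values. Therefore

$$\sum_lt_l\alpha_l\alpha_l'\le\hat P(E)\le\frac{m}{n_1n_2}+3\delta\le4\delta.$$

The right side of (8) is thus at most $72\sqrt{7\delta}<0.2R^{-4}$. The right side of (7) exceeds $0.24R^{-4}$. This is a contradiction. ∎

*Proof of Theorem 5.* Take $N=d_2$ and $n_\iota=\lfloor d_\iota/(5D)\rfloor$ for $\iota=1,2$. Since $D=\Theta(\log^5d_2)$, a large enough $c_0$ ensures $n_\iota\ge d_\iota/(10D)$. Write

$$\lambda_0=\sigma_2,\qquad \lambda_1=\sigma_{d_1},\qquad \lambda_2=\sigma_{d_2},\qquad \omega=4/\lambda_0.$$

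*The spaces.* The states are the sources, the targets and an absorbing state $\perp$. The initial state is a uniform source. The action set is arbitrary, and the dynamics ignore the action.

The latent space is a disjoint union $\mathcal Z_0\cup\mathcal Z_1\subset\mathbb R$ with Lebesgue measure. The set $\mathcal Z_0$ is a closed interval of length $\omega$. The set $\mathcal Z_1$ consists of disjoint closed intervals $I_{x,y}$, indexed by $X\times Y$, of equal lengths and total length $\omega$.

*The kernel.* Define three nested spaces of functions, all constant on each interval.

- $E_0$ is spanned by $\mathbf 1_{\mathcal Z_0}$ and $\mathbf 1_{\mathcal Z_1}$.
- $E_1$ is spanned by $E_0$ and the functions supported on $\mathcal Z_1$ that are affine in $v_y$ for each fixed $x$.
- $E_2$ is spanned by $E_1$ and the functions supported on $\mathcal Z_1$ that are affine in $v_x$ for each fixed $y$.

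Their dimensions satisfy

$$\dim E_1\le1+2n_1(D+1)\le d_1,\qquad \dim E_2\le1+4n_2(D+1)\le d_2.$$

Let $k$ be the kernel whose integral operator has eigenvalue $\lambda_0$ on $E_0$, eigenvalue $\lambda_1$ on $E_1\ominus E_0$, and eigenvalue $\lambda_2$ on $E_2\ominus E_1$. It is zero on $E_2^\perp$.

This kernel is continuous and satisfies $\mu_i\le\sigma_i$, so Assumption 2 holds. For $f\in E_\iota$, we have $\|f\|_{\mathcal H_k}\le\|f\|_{L_2}/\sqrt{\lambda_\iota}$.

*The encoder.* Set $\rho=\frac12\sqrt{\lambda_1/(n_1\lambda_0)}\le\frac12$. At a source $(u,x)$, use the density

$$\frac{1-\rho}{\omega}\mathbf 1_{\mathcal Z_0}+\frac\rho\omega f_{u,x},\qquad f_{u,x}=2n_1\sum_{y\in Y}\big(1+h(u,y)\big)\mathbf 1_{I_{x,y}}.$$

The function $f_{u,x}$ lies in $E_1$. On $\mathcal Z_1$ it has mean $1$ and mean square at most $4n_1$. The density therefore has RKHS norm at most

$$\frac1{\sqrt{\omega\lambda_0}}+2\rho\sqrt{\frac{n_1}{\omega\lambda_1}}=1.$$

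At every other state, use $\mathbf 1_{\mathcal Z_0}/\omega$, which has norm $1/2$.

*The decoder.* Set $\eta=\min\{1,C\sqrt{\lambda_0\lambda_2}/8\}$. From $\mathcal Z_0$, emit $\perp$. From $I_{x,y}$, emit the target $(y,u')$ with probability $\eta(1+h(u',x))/|\mathcal U|$, and otherwise emit $\perp$.

For $\|g\|_\infty\le1$, we have $w_g=g(\perp)\mathbf 1_{\mathcal Z}+\eta\tilde g$. Here $\tilde g\in E_2$ is supported on $\mathcal Z_1$ and satisfies $|\tilde g|\le2$. Hence

$$\|w_g\|_{\mathcal H_k}\le\sqrt{\frac{2\omega}{\lambda_0}}+2\eta\sqrt{\frac\omega{\lambda_2}}=\frac{\sqrt8}{\lambda_0}+\frac{4\eta}{\sqrt{\lambda_0\lambda_2}}\le C.$$

Assumption 1 holds.

*The bound.* The source-by-target block of $T$ equals $\rho\eta W$. Since $\lambda_0\le1$ and $n_1\le d_1$,

$$\rho\eta\ge\tfrac1{16}\sqrt{\lambda_1/d_1}\,\min\{1,C\sqrt{\lambda_2}\}.$$

Also $\delta=\Theta(\log^{-4}d_2)$. For large $c_0$, the condition on $\varepsilon$ in (4) thus implies $\varepsilon\le\rho\eta\delta$.

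Let $\hat T$ have $m$ latent states and satisfy $\|\hat T-T\|\le\varepsilon$. Fix an action, restrict $\hat T$ to the source-by-target block, and divide by $\rho\eta|\mathcal U||X|$. The resulting matrix satisfies the hypotheses of Lemma 7. Therefore

$$m>\delta n_1n_2\ge\frac{\delta\,d_1d_2}{100D^2}\ge\frac{d_1d_2}{c_0\log^{14}d_2}.\qquad∎$$

### B.3 Proofs for Section 4

*Proof of Theorem 1.* The condition $\varepsilon\le1/C$ gives $\varepsilon\le K^{-1/2}$ and $K\ge C_*^2$. By increasing $C_*$, we may assume that $K$ is large.

**Upper bounds.** The finite case is part of Theorem 4.

For the trace bound alone, take $\Lambda=\emptyset$. Then $B_\Lambda=\int k(z,z)\,d\mu\le1$, so

$$L_\varepsilon(T)\le3\lceil16K^2\rceil+5. \tag{9}$$

For exponential decay, take $\Lambda=\{1,\dots,d\}^2$. Cauchy–Schwarz gives

$$B_\Lambda^2\le2\sum_{i>d}\mu_i\lesssim e^{-C_2d^\beta/2}.$$

Thus $d=O(\log^{1/\beta}K)$ suffices, with $n=d^2$.

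For polynomial decay, let $J_a=\{2^a,\dots,2^{a+1}-1\}$ for $a\ge0$. The eigenvalue mass of this block is

$$\tau_a=\sum_{i\in J_a}\mu_i\le C_02^{-a(\beta-1)}.$$

Take $\Lambda=\bigcup_{a+b<q}J_a\times J_b$, which has at most $n=q2^q$ elements. The triangle inequality over blocks and Cauchy–Schwarz give

$$B_\Lambda\le\sum_{a+b\ge q}\sqrt{\tau_a\tau_b}\lesssim q\,2^{-q(\beta-1)/2}.$$

The error in Theorem 4 is then $O(C\sqrt q\,2^{-q\beta/2})$. It is at most $\varepsilon$ for some $q=O(\log K)$ with $2^q\lesssim K^{2/\beta}\log^{1/\beta}K$. This gives the stated bound on $n$.

**Lower bounds.** We apply Theorem 5. In each case $\sigma_2$ is a positive constant, so we may take $C_*\ge6/\sigma_2$.

For a finite spectrum, take $\sigma_1=\sigma_2=1/4$, $\sigma_i=1/(2\beta)$ for $3\le i\le\beta$, and $\sigma_i=0$ afterwards. With $d_1=d_2=\beta$, the threshold in (4) is at least of order $\beta^{-3/2}\log^{-4}\beta$. This exceeds $\beta^{-2}$ for large $\beta$.

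For exponential decay, take $\sigma_i=c\bar\mu_i$, where $c\le1$ makes the sum at most one. Choose

$$d_1=d_2=\big\lfloor(\log K/(8C_2))^{1/\beta}\big\rfloor.$$

Then $\sigma_{d_2}\gtrsim K^{-1/8}$. The threshold in (4) is at least $K^{-1/8}/\log^{O(1)}K$, which exceeds $K^{-1/2}\ge\varepsilon$.

For polynomial decay, again take $\sigma_i=c\bar\mu_i$. For a constant $b$ to be fixed, choose

$$d_2=\big\lfloor K^{2/\beta}/\log^bK\big\rfloor,\qquad d_1=\lceil c_0\log^5d_2\rceil.$$

The threshold in (4) is at least $\min\{1,C\sqrt{\sigma_{d_2}}\}\log^{-a}K$, for a constant $a$ that does not depend on $b$. Moreover,

$$C\sqrt{\sigma_{d_2}}\gtrsim\varepsilon\log^{b\beta/2}K.$$

Choose $b>2a/\beta$. Since also $\varepsilon\le K^{-1/2}$, the threshold exceeds $\varepsilon$ for large $K$.

For the trace bound alone, repeat the last argument with $\beta=1$ and $\sigma_i=c/(i\log^2(2i))$. Now $C\sqrt{\sigma_{d_2}}\gtrsim\varepsilon\log^{b/2-1}K$, so $b>2a+2$ suffices. ∎

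*Proof of Corollary 2.* The first claim follows from (1).

For the converse, take the MDP of Theorem 5 and a model $\hat T$ with $m\le\delta n_1n_2$ latent states. Fix $\pi$ and an action $a$. For a source $s$ and a target $o$, define

$$\hat S(s,o)=\sum_{t\ge0}\gamma^t\Pr\nolimits_{\hat T,\pi}(s_{t+1}=o\mid s_0=s,\ a_0=a).$$

Conditioning on the first latent state writes $\hat S$ as a sum of $m$ nonnegative rank-one matrices. Under $T$, every target leads to $\perp$, so the corresponding matrix is $S=\rho\eta W$.

By Lemma 7, some row of $\hat S-S$ has $\ell_1$ norm greater than $\rho\eta\delta\ge\varepsilon$. Its positive or its negative part has mass greater than $\varepsilon/2$. Let $r$ be the indicator of the targets supporting that part. The two action values at this source then differ by more than $\gamma\varepsilon/2$. ∎

*Proof of Corollary 3.* Take $n_1=n_2=N=\lfloor\exp(c\varrho^{1/10})\rfloor$. Let $T$ move sources according to $W$ and send every other state to $\perp$. Its rank is at most $(D+1)^2+1$, which is at most $\varrho$ for a small enough constant $c$.

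For large $\varrho$, we have $\delta=\Theta(\varrho^{-2/5})\ge2\varrho^{-1/2}$. Lemma 7, the triangle inequality and (9) give

$$\delta N^2<L_\delta(T)\le L_{\delta/2}(T')\le3\lceil64C^2/\delta^2\rceil+5.$$

Hence $C\gtrsim\delta^{3/2}N=\exp(\Omega(\varrho^{1/10}))$. ∎

## C Auxiliary Lemmas

**Lemma 8 (Well-Spread Vectors).** For all $N,D\ge1$, there are $v_1,\dots,v_N\in\{\pm D^{-1/2}\}^D$ such that every probability vector $q$ satisfies

$$\Big\|\sum_cq_cv_cv_c^\top\Big\|_{\rm op}\le36\max_cq_c+\frac{10\log(24N)}D.$$

*Proof.* Choose all signs independently and uniformly. For a set $B$ of $b$ indices, let $V_B$ be the matrix with those vectors as columns. For fixed unit vectors $\xi$ and $\zeta$, Hoeffding's inequality gives

$$\Pr(\xi^\top V_B\zeta>\theta)\le e^{-D\theta^2/2}.$$

Choose $\theta$ so that $D\theta^2/2=D\log9+b\log(27N)$. A union bound over both nets and all $B$ has total probability at most $\sum_{b\ge1}3^{-b}<1$. Some choice of signs therefore satisfies, for every $B$,

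$$\|V_B\|_{\rm op}^2\le4\theta^2\le18+10b\log(24N)/D.$$

Given $q$, put $b=\lfloor1/\max_cq_c\rfloor$. Then $q\le1/b$ pointwise, so $q$ is a convex combination of uniform distributions on sets of size $b$. Divide the last bound by $b$, and use convexity of the norm and $1/b\le2\max_cq_c$. ∎

**Lemma 9 (Positive Quadrature with Exact Constraints).** Let $G:\mathcal Z\to\mathbb R^n$ and $F:\mathcal Z\to\ell_2$ be integrable, and put $B=\int\|F\|\,d\mu$. There is a nonnegative measure $\nu$ with at most $3n+5$ atoms such that

$$\int G\,d\nu=\int G\,d\mu,\qquad \Big\|\int F\,d(\nu-\mu)\Big\|\le\frac{2B}{\sqrt n}.$$

*Proof.* If $B=0$, apply Richter's theorem to $G$ and $\|F\|$. Assume from now on that $B>0$.

*Step 1: finite support.* Choose $J$ so that the tail of $F$ after coordinate $J$ satisfies $\int\|F_{>J}\|\,d\mu\le B/(20\sqrt n)$. Apply Richter's theorem to $G$, $\|F\|$, $\|F_{>J}\|$ and the first $J$ coordinates of $F$. The resulting finitely supported measure $\nu^0$ integrates $G$ and $\|F\|$ exactly. It integrates $F$ with error at most $B/(10\sqrt n)$.

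Let $\kappa=\|F\|+\varsigma$, where the constant $\varsigma>0$ is chosen so that $\int\kappa\,d\nu^0=1.1B$. For each atom $z_l$, of mass $\nu_l^0$, set

$$t_l^0=\frac{\nu_l^0\,\kappa(z_l)}{1.1B},\qquad f_l=\frac{F(z_l)}{\kappa(z_l)},\qquad g_l=\frac{G(z_l)}{\kappa(z_l)}.$$

Then $\sum_lt_l^0=1$ and $\|f_l\|\le1$. Split atoms into copies until every $t_l^0<1/n$.

*Step 2: the walk.* Start at $t=t^0$, and write $\mathcal E=\sum_l(t_l-t_l^0)f_l$ for the current error. Call $l$ active if $0<t_l<1/n$.

Suppose there are $M\ge2n+6$ active coordinates. Consider vectors $\Delta$ supported on them that satisfy

$$\sum_l\Delta_lg_l=0,\qquad \sum_l\Delta_l=0,\qquad \langle\Delta,t\rangle=0,\qquad \Big\langle\sum_l\Delta_lf_l,\ \mathcal E\Big\rangle=0.$$

These $n+3$ constraints leave a subspace of dimension at least $M/2$. The Gram matrix of the active $f_l$ has trace at most $M$, and so does its compression to this subspace. The subspace therefore contains some $\Delta\ne0$ with

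$$\Big\|\sum_l\Delta_lf_l\Big\|^2\le2\|\Delta\|^2.$$

Scale $\Delta$ so that $t+\Delta$ stays in $[0,1/n]$ coordinatewise and at least one active coordinate reaches an endpoint. Replace $t$ by $t+\Delta$.

By the two orthogonality constraints, $\|t\|^2$ increases by exactly $\|\Delta\|^2$, and $\|\mathcal E\|^2$ increases by at most $2\|\Delta\|^2$. The number of active coordinates falls, so the walk terminates.

*Step 3: the final measure.* At termination, at most $2n+5$ coordinates are active. At most $n$ equal $1/n$, because $\sum_lt_l=1$. All others are zero. Moreover,

$$\|\mathcal E\|^2\le2\|t\|^2\le2/n.$$

Give $z_l$ the mass $1.1B\,t_l/\kappa(z_l)$. This measure has at most $3n+5$ atoms and integrates $G$ exactly. Its error on $F$ is at most $(1.1\sqrt2+0.1)B/\sqrt n\le2B/\sqrt n$. ∎
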